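# Bandit algorithms for distorted rewards when the noise distribution is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolla, Prashanth, Gopalan, Jagannathan, Fu and Marcus gave two regret bounds for bandits whose arms are valued through a probability weight function. The first allows unknown reward distributions but grows with the number $K$ of arms. The second, for linear rewards in dimension $d$, is $\tilde O(d\sqrt n)$ but requires the noise distribution to be known. We obtain both advantages at once. The noise coordinates may have unknown and different sub-exponential distributions, with no density or parametric assumption. We require that they are independent and that the arm set has a nonzero point on each coordinate axis. Our algorithm has regret $\tilde O(\min\{K,d^2\}^{\alpha/2}n^{1-\alpha/2})$ for $\alpha$-Hölder weights, and $\tilde O(\min\{\sqrt K,d\}\sqrt n)$ for the Tversky–Kahneman weight. A lower bound shows that its worst-case dependence on $d$ and $n$ is optimal, up to logarithms, for every nondecreasing Hölder weight. Finally, neither requirement can be dropped: without either one, the regret for the Tversky–Kahneman weight can be $\tilde\Omega(n^{1-2/(d-1)})$.

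## I. Introduction

People rarely rank uncertain options by their means. A commuter may accept a slower road to avoid a small chance of a long jam. Cumulative prospect theory [4] describes such preferences through a weight function $w:[0,1]\to[0,1]$, and values a random reward $Y$ at
$$\mu(Y)=\int_0^\infty w(\mathbb P(Y>u))\,du-\int_0^\infty w(\mathbb P(-Y>u))\,du. \tag{1}$$
The standard example is the Tversky–Kahneman weight $w(p)=p^\eta/(p^\eta+(1-p)^\eta)^{1/\eta}$ with $\eta=0.61$.

Kolla et al. [1], [2] introduced bandit problems with objective (1), and we keep their example of route choice. Their W-UCB algorithm learns the delay distribution of each route separately, which is too slow when there are exponentially many routes. Their W-OFUL algorithm uses the linear model $x^\top(\theta+N)$, in which $x\in\mathbb R^d$ lists the roads on a route. However, it learns only $\theta$, and must be given the law of $N$. That law determines the chance of a long jam, which is the reason for using (1). Removing this assumption is left open in [1].

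### A. Regret minimization with unknown noise

We study the linear model when the law of every coordinate of $N$ is unknown. The learner sees only the total reward of the arm it plays. We assume that some arms involve a single coordinate. Playing such an arm, which we call *probing*, may cost constant regret.

One could probe each coordinate $m$ times and commit to the apparently best arm. For a Lipschitz weight, this balances $m$ against $n/\sqrt m$ and leads to the rate $n^{2/3}$. We show that about $\sqrt n$ probes per coordinate suffice. They determine each coordinate's law only to accuracy $n^{-1/4}$, but they determine the *interactions* between coordinates to accuracy $n^{-1/2}$. The rest of the problem is linear, and can be learned by playing good arms. The resulting algorithm is Weighted Phased Elimination (W-PE).

**Table I.** Regret bounds for the Tversky–Kahneman weight, up to logarithms.

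| Algorithm | Distributional assumption | Regret |
|---|---|---|
| W-UCB [1] | Unknown bounded rewards | $K^{0.305}n^{0.695}$ |
| W-OFUL [1] | Known noise law | $d\sqrt n$ |
| NPCB-Learned [3] | A $k$-parameter family of noise densities | $(d+k)\sqrt n$ |
| W-PE (with axis arms) | Independent coordinates, all laws unknown | $\min\{\sqrt K,d\}\sqrt n$ |

### B. Related work

The closest work is that of Dey, Bhore and Ghosh [3], who address the same open question. They assume that the noise density lies in a known class and is bounded above and below on a common interval. Their bound involves the eluder dimension and covering number of that class, which they evaluate for a linear family of densities and its kernel extension. They allow general mean functions and need no probes. Our bound has no complexity term for the noise class, and covers discrete and unbounded noise.

For finitely many unrelated arms, risk-sensitive confidence bounds and asymptotically optimal algorithms appear in [5]–[7]. Ezer, Peled-Cohen and Mansour [8] study our observation model with the mean as objective. Saux and Maillard [9] assume that the risk measure itself is linear in the arm, which (1) is not. Nonlinear objectives with independent coordinates are treated in [10] under semi-bandit feedback, where every selected coordinate is observed.

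Our proofs use several known ideas:

- Product-form estimators and their Hoeffding decomposition come from [11], [12]. That an $n^{-1/4}$-accurate pilot estimate controls second-order terms is a familiar principle in semiparametric statistics [13].
- Elimination with an optimal design, and the way it amplifies misspecification, are described in [14], [15].
- We boost confidence by a version of median-of-means [16] based on Rado's centerpoint theorem. Centerpoints are also used to boost confidence in [17].
- Describing rates by a Hellinger modulus goes back to Donoho and Liu [18].
- Our lower bounds use Assouad's method and a hidden-direction construction in the spirit of [19].

Section II gives the model, and Section III the algorithm and its guarantees. Section IV treats routing, and Section V concludes. The proofs are in Appendices A–C.

## II. Linear bandit model

The arm set $\mathcal X\subset\mathbb R^d$, $d\ge2$, is compact and has $K\le\infty$ elements. In round $t$ the learner plays $x_t\in\mathcal X$ and observes $x_t^\top Z_t$. Here $Z_1,Z_2,\dots$ are independent copies of $Z=\theta+N$, whose law $P$ is unknown. With $\mu_x=\mu(x^\top Z)$ and $\mu_*=\sup_x\mu_x$, the regret is
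$$R_n=\sum_{t=1}^n(\mu_*-\mu_{x_t}).$$
We make the following assumptions.

**(A1)** $w(0)=0$, $w(1)=1$, and $|w(p)-w(q)|\le L|p-q|^\alpha$ for some $\alpha\in(0,1]$. This forces $L\ge1$.

**(A2)** $\mathbb E\exp(|x^\top Z|/M)\le3$ for every $x\in\mathcal X$.

**(A3)** The coordinates of $Z$ are independent: $P=P_1\otimes\dots\otimes P_d$.

**(A4)** For each $i$, $\mathcal X$ contains a nonzero multiple of the basis vector $e_i$.

The learner knows $\mathcal X$, $w$, $M$ and $n$. Assumption (A2) covers both the bounded rewards and the Gaussian model of [1]. Assumption (A4) holds for the simplex, the unit cube, and every set with the origin in its interior. A *probe* is a play of one of the arms in (A4). It gives one sample from $P_i$, and counts toward the regret like any other play. The $K$-armed model of [1] is the case $d=K$, $\mathcal X=\{e_1,\dots,e_K\}$.

Let $\vartheta(p)=\sqrt p-\sqrt{1-p}$, an increasing bijection from $[0,1]$ to $[-1,1]$, and define
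$$\omega(t)=\sup\{|w(p)-w(q)|:\ |\vartheta(p)-\vartheta(q)|\le t\}.$$
This is the modulus of continuity of $w\circ\vartheta^{-1}$. Subadditivity, $\omega(2)=1$ and $\vartheta'\ge1$ give, respectively,
$$\omega(t)\le(1+t/s)\,\omega(s),\qquad \omega(s)\ge s/3\quad(s\le1),\qquad \omega(t)\le Lt^\alpha. \tag{2}$$
Throughout, we write
$$\Gamma=\min\{K,d^2\},\qquad \ell=\lceil\alpha^{-1}\log_2(2Ln/\alpha)\rceil,$$
and assume $n\ge\Gamma$. The letter $C$ and the symbols $\lesssim$ and $O(\cdot)$ involve absolute constants, unless stated otherwise.

## III. Linear bandit algorithms

Since $\mu(cY)=c\mu(Y)$ for $c>0$, we describe the algorithms for $M=1$. Put $H=5\ell$ and $k=3\ell$.

We first pass to a finite arm set $\mathcal X_0$. If $K\le d^2$, let $\mathcal X_0=\mathcal X$. Otherwise, let $\mathcal X_0$ be a maximal $2^{-\ell}$-separated subset of $\mathcal X$ in the norm with unit ball $\operatorname{conv}(\mathcal X\cup-\mathcal X)$. The volume bound gives $\log|\mathcal X_0|\lesssim d\ell$.

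### A. Estimating the weight-distorted reward

A *test function of scale $h$* for an arm $x$ is a function $f(z)=\chi(x^\top z)$, where $\chi:\mathbb R\to[0,1]$ is $C^k$ and
$$|\chi^{(k)}|\le2\big(2(k+1)/h\big)^k.$$
We write $Pf=\mathbb Ef(Z)$. The next result is the core of the paper. Its number of probes grows as $1/\epsilon$, whereas its number of ordinary plays grows as $1/\epsilon^2$.

**Proposition 1** (*Estimating test functions*). *Assume (A2)–(A4). Let $\epsilon\in[1/n,1/2]$ and $h\in[\epsilon,1]$ be powers of two, let $\gamma=\epsilon/\sqrt h$, and let $q\in[\gamma^2,1]$. Let $\mathcal A\subseteq\mathcal X_0$, and let $\mathcal F$ be a family of at most $4Hn|\mathcal A|$ test functions of scale $h$ for arms in $\mathcal A$.*

*There is a procedure that uses $O(\Gamma\ell^3/\epsilon^2)$ plays in $\mathcal A$ and $O(\Gamma\ell^3/\epsilon)$ probes, and has the following property. If $Pf\le q$ for all $f\in\mathcal F$, then with probability at least $1-C4^{-\ell}$ its estimates satisfy*
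$$|\hat p_f-Pf|\le\gamma\sqrt q/8\qquad\text{for all }f\in\mathcal F.$$
*If $|\mathcal A|\le\Gamma$, it uses no probes and (A4) is not needed.*

*Proof.* See Appendix A. ∎

We build tail probabilities from test functions. Let $\sigma$ be the distribution function of $1$ plus the average of $k+1$ independent uniform variables on $[0,1]$. It equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Each convolution after the first supplies one derivative, so $\sigma\in C^k$ and $|\sigma^{(k)}|\le(2(k+1))^k$. Define
$$\chi_0=\sigma,\qquad\chi_j(t)=\sigma(2^jt)-\sigma(2^{j-1}t)\quad(j\ge1).$$
For $j\ge1$, the function $\chi_j$ takes values in $[0,1]$ and vanishes outside $[2^{-j},4\cdot2^{-j}]$. Write $S_Y(u)=\mathbb P(Y>u)$.

> **Algorithm 1: Estimator for a set of arms**
>
> **Input:** $\mathcal A\subseteq\mathcal X_0$ and $\epsilon=2^{-J}\in[1/n,1/2]$. Let $\mathcal U=\epsilon\mathbb Z\cap[-H,H)$.
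>
> 1. For $j=0,\dots,J$, put $h=2^{-j}$ and $\gamma=\epsilon/\sqrt h$, and do the following.
>    - Start with the family $\mathcal F$ of all functions $\chi_j(\pm x^\top z-u)$, $x\in\mathcal A$, $u\in\mathcal U$.
>    - For $q=1,\frac12,\frac14,\dots$ while $q\ge\gamma^2$, apply Proposition 1 with fresh samples. Each $f$ whose estimate exceeds $3q/8$ keeps that estimate and leaves $\mathcal F$.
>    - Give the estimate $0$ to the functions that never leave.
> 2. For $Y=\pm x^\top Z$ and $u\in\mathcal U$, define $\hat S_Y$ on $[u,u+\epsilon)$ as the sum over $j$ of the estimates of $\mathbb E\chi_j(Y-u)$. Put $\hat S_Y=1$ on $(-\infty,-H)$ and $\hat S_Y=0$ on $[H,\infty)$.
> 3. Let $\hat\vartheta_Y(u)$ be $\hat S_Y(u)^{1/2}-\hat S_{-Y}(-u)^{1/2}$ clipped to $[-1,1]$. Put $\hat\nu_Y=\int_0^Hw(\vartheta^{-1}(\hat\vartheta_Y(u)))\,du$.
>
> **Output:** $\hat\mu_x=\hat\nu_{x^\top Z}-\hat\nu_{-x^\top Z}$ for each $x\in\mathcal A$.

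**Theorem 1** (*Sample complexity of estimation*). *Assume (A1)–(A4) with $M=1$. There are absolute integers $C_1,C_2\ge4$ such that, with $\Lambda=C_2\Gamma\ell^5$, Algorithm 1 uses at most $\Lambda/\epsilon^2$ plays in $\mathcal A$ and $\Lambda/\epsilon$ probes. With probability at least $1-C\ell^24^{-\ell}$,*
$$|\hat\mu_x-\mu_x|\le C_1\ell^2\omega(\epsilon)\qquad\text{for all }x\in\mathcal A.$$

*Proof.* See Appendix A. ∎

### B. Regret minimization

> **Algorithm 2: W-PE**
>
> Set $\mathcal A_1=\mathcal X_0$. For $J=1,2,\dots$, until $n$ rounds have been used:
>
> 1. If $\mathcal A_J$ contains one arm, play it in all remaining rounds.
> 2. Otherwise, run Algorithm 1 on $\mathcal A_J$ with $\epsilon=2^{-J}$. Add arbitrary plays in $\mathcal A_J$ so that the phase has exactly $\Lambda4^J$ plays besides its probes.
> 3. Let $\mathcal A_{J+1}=\{x\in\mathcal A_J:\ \hat\mu_x\ge\max_{y\in\mathcal A_J}\hat\mu_y-2C_1\ell^2\omega(2^{-J})\}$.

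The following is our main result.

**Theorem 2** (*Regret upper bound*). *Under (A1)–(A4), W-PE satisfies*
$$\mathbb E R_n\le C\ell^{9/2}\,Mn\,\omega\big(\sqrt{\Gamma/n}\big). \tag{3}$$
*Suppose also that the optimal arm is unique, that every other arm has gap at least $\Delta>0$, and that $\omega(t)\le L_0t^\beta$ for some $\beta\in(0,1]$. Then*
$$\mathbb E R_n\le C\Gamma\ell^5\,\frac{(C\ell^2L_0M)^{2/\beta}}{\Delta^{2/\beta-1}}+CM\ell. \tag{4}$$

*Proof.* See Appendix B. ∎

**Corollary 1** (*Hölder and Tversky–Kahneman weights*). *Under (A1)–(A4),*
$$\mathbb E R_n=\tilde O\big(LM\min\{K,d^2\}^{\alpha/2}\,n^{1-\alpha/2}\big).$$
*For the Tversky–Kahneman weight with $\eta\in[1/2,1]$,*
$$\mathbb E R_n=\tilde O\big(M\min\{\sqrt K,d\}\sqrt n\big),$$
*and (4) holds with $\beta=1$ and $L_0=C$.*

*Proof.* The first claim follows from (2) and (3). For the second, differentiation gives $|w'(p)|\lesssim(p(1-p))^{\eta-1}\lesssim\vartheta'(p)$, so $\omega(t)\lesssim t$. ∎

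**Remark 1.** The gap-independent bound for W-UCB is $\tilde O(LMK^{\alpha/2}n^{1-\alpha/2})$. Corollary 1 recovers it up to logarithms, extends it to unbounded rewards, and replaces $K$ by $\min\{K,d^2\}$. It also attains the W-OFUL rate, for Lipschitz and Tversky–Kahneman weights, without the noise law. The powers of $\log n$ are larger than those in [1], and we do not claim that W-PE is computationally efficient.

The next result shows that (3) is sharp for each nondecreasing weight separately.

**Theorem 3** (*Regret lower bound*). *Let $w$ be nondecreasing and satisfy (A1). Let $d\ge4$ and $n\ge d^2$. There is a set $\mathcal X\subseteq\{0,1\}^d$ satisfying (A4) such that every algorithm has*
$$\mathbb E R_n\ge c\,\frac{Mn\,\omega(d/\sqrt n)}{\log n}$$
*for some law satisfying (A2) and (A3). Here $c>0$ depends only on $L$ and $\alpha$.*

*Proof.* See Appendix C. ∎

With known noise, W-OFUL needs no condition such as (A4). We now show that this generality is impossible with unknown noise, and that (A3) cannot be dropped either.

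**Theorem 4** (*Lower bound without axis arms or independence*). *Let $w$ satisfy (A1), be $C^2$ on $(0,1)$, and have $w(p)+w(1-p)\ne1$ for some $p$. Let $d\ge6$. In each setting below, there are a compact arm set, a known $\theta$, and constants $M,c>0$ such that, for all large $n$, every algorithm has*
$$\mathbb E R_n\ge c\,n^{1-2/(d-1)}/\log n$$
*for some centered sub-Gaussian noise law satisfying (A2).*

*(a) The noise coordinates are independent and identically distributed, but (A4) is not required.*

*(b) Assumption (A4) holds, but the noise coordinates may be dependent.*

*Proof.* See Appendix C. ∎

Theorem 4 applies to the Tversky–Kahneman weight, since $w(1/2)=2^{1-\eta-1/\eta}<1/2$.

## IV. Vehicular traffic routing application

Let $\mathcal X\subseteq\{0,1\}^d$ encode routes in a network of $d$ roads with independent delays. If a round can be spent on a single road, Corollary 1 gives regret $\tilde O(Md\sqrt n)$ for the Tversky–Kahneman weight. This holds however many routes there are, and each road may have its own unknown delay distribution.

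In the routing model of [1], the noise is identically distributed across roads. In that case we need no probes.

**Corollary 2** (*Routes with a common unknown noise law*). *Assume (A1)–(A3). Let $\mathcal X\subseteq\{0,1\}^d$ have at least two elements, and let the coordinates of $N$ be identically distributed. Then a variant of W-PE that plays only arms in $\mathcal X$ satisfies the conclusions of Theorem 2.*

*Proof.* See Appendix B. ∎

## V. Conclusions

Under independence and access to the coordinate axes, the worst-case regret of weight-distorted linear bandits with unknown noise is $Mn\,\omega(d/\sqrt n)$, up to logarithms, for every nondecreasing Hölder weight. For the Tversky–Kahneman weight, this is the known-noise rate $d\sqrt n$. If either condition is removed, the exponent of $n$ can approach one as $d$ grows. It remains open to find an efficient implementation, and to characterize the arm sets that admit $\sqrt n$ regret.

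## Appendix A. Proofs for estimation

In Appendices A and B we take $M=1$. We repeatedly use
$$2^\ell\ge2n,\qquad L2^{-\alpha\ell}/\alpha\le1/(2n),\qquad\mathbb P(|x^\top Z|\ge u)\le3e^{-u}.$$
In particular, for $Y=\pm x^\top Z$,
$$\int_H^\infty w(S_Y(u))\,du\le3Le^{-\alpha H}/\alpha\le2/n. \tag{5}$$

### A. Three lemmas

A *block of size $m$* consists of $m$ fresh probes of each coordinate. Let $\hat P$ be the product of the $d$ resulting empirical distributions.

A bounded function $f$ has the orthogonal Hoeffding decomposition $f=\sum_{V\subseteq[d]}f_V$ in $L^2(P)$. The term $f_V$ depends only on the coordinates in $V$, and has mean zero in each of them. Write $f_i=f_{\{i\}}$, and let $f^{i,z}$ be $f$ with its $i$th argument fixed at $z$. Then $f_i(z)=Pf^{i,z}-Pf$, and we estimate it by
$$\hat f_i(z)=\hat Pf^{i,z}-\hat Pf.$$

**Lemma 1.** *For $m\ge2$, we have $\mathbb E\hat Pf=Pf$ and*
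$$\operatorname{Var}(\hat Pf)=\sum_{V\neq\emptyset}m^{-|V|}\|f_V\|^2,\qquad\sum_i\mathbb E\|\hat f_i-f_i\|_{L^2(P_i)}^2\le\frac{3\operatorname{Var}_P(f)}m.$$

*Proof.* For $V\neq\emptyset$, the quantity $\hat Pf_V$ averages $m^{|V|}$ mean-zero evaluations of $f_V$. Two evaluations with different sets $V$ or different sample tuples are uncorrelated, because one involves a sample that the other does not. This gives the mean and the variance.

Next,
$$\hat f_i(z)-f_i(z)=\sum_{V\ni i,\ |V|\ge2}\hat P(f_V)^{i,z}-\sum_{V\ni i}\hat Pf_V.$$
Treat $z\sim P_i$ as one more independent sample. The same orthogonality shows that the sum over $i$ of the second moments is
$$\sum_{|V|\ge2}|V|m^{1-|V|}\|f_V\|^2+\sum_{|V|\ge1}|V|m^{-|V|}\|f_V\|^2.$$
The coefficients in these sums are at most $2/m$ and $1/m$, respectively. ∎

A *centerpoint* of $r$ vectors in $\mathbb R^s$ is a point in the convex hull of every subfamily with more than $sr/(s+1)$ members. Any $s+1$ such subfamilies share a member, so a centerpoint exists by Helly's theorem. For $s=1$ it is a median.

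**Lemma 2.** *Let $\hat y$ be a centerpoint of $r$ independent copies of $Y\in\mathbb R^s$. If $\Psi\ge0$ is convex, then with probability at least $1-e^{-r/(s+1)}$,*
$$\Psi(\hat y)\le8(s+1)\,\mathbb E\Psi(Y).$$

*Proof.* By Markov's inequality, each copy violates the bound with probability at most $1/(8(s+1))$. By the binomial tail bound, the probability that at least $r/(s+1)$ copies do so is at most $(e/8)^{r/(s+1)}\le e^{-r/(s+1)}$. Otherwise, $\hat y$ lies in the convex hull of copies that satisfy the bound. ∎

The learner does not need to know $\Psi$. This matters below, where $\Psi$ depends on $P_i$.

**Lemma 3.** *Let $(v_f)_{f\in\mathcal F}$ be a finite family in a space of dimension at most $D$. There are a probability distribution $\pi$ on at most $D^2$ members of $\mathcal F$, and coefficients $a_{fg}$ for $g\in\operatorname{supp}\pi$, such that*
$$v_f=\sum_ga_{fg}v_g,\qquad\sum_ga_{fg}^2/\pi_g\le D,\qquad\sum_g|a_{fg}|\le\sqrt D.$$

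*Proof.* If all the vectors vanish, take $a_{fg}=0$. Otherwise, work in their span. The Kiefer–Wolfowitz theorem [14, Theorem 21.1] gives a distribution $\pi$ on at most $D(D+1)/2$ members such that $G=\sum_g\pi_gv_gv_g^\top$ satisfies $v_f^\top G^{-1}v_f\le D$ for all $f$. Take $a_{fg}=\pi_gv_g^\top G^{-1}v_f$. The last bound follows from Cauchy–Schwarz. ∎

### B. Proof of Proposition 1

Let $c_0$ be a large absolute integer. Every $f\in\mathcal F$ has $\operatorname{Var}_P(f)\le Pf^2\le q$.

Suppose first that $|\mathcal A|\le\Gamma$. Then $\log|\mathcal F|\lesssim\ell$. Play each arm in $O(\ell)$ groups of $c_0/\epsilon^2$ rounds, and take the median of the group means of each $f$. Lemma 2 and a union bound give errors at most $4\epsilon\sqrt{q/c_0}\le\gamma\sqrt q/8$.

Otherwise, $\Gamma=d^2\le n$ and $\log|\mathcal F|\lesssim d\ell$. Each step below uses fresh samples, and we condition on the success of the earlier steps.

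**Step 1: a space of additive functions.** Let $s_i=\max_{x\in\mathcal X}|x_i|$. For an arm attaining this maximum, $\mathbb P(|x^\top Z|\le H)\ge1-3e^{-H}$. By independence, the same bound holds for some fixed values of the other coordinates. Hence some interval of length $2H/s_i$ has $P_i$-mass at least $1-3e^{-H}$.

Probe coordinate $i$ once, and let $I_i$ be the interval of radius $2H/s_i$ around the result. With probability at least $1-3de^{-H}\ge1-C4^{-\ell}$, we have $P_i(I_i^c)\le3e^{-H}$ for all $i$.

Split $I_i$ into $64H/h$ cells of length $h/(16s_i)$. Consider the functions $\sum_i\psi_i(z_i)$, where $\psi_i$ is a polynomial of degree less than $k$ on each cell and vanishes off $I_i$. They form a space of dimension at most
$$D=64Hkd/h\lesssim d\ell^2/h.$$

**Step 2: the additive part of each $f$.** Draw $O(d\ell^2)$ blocks of size $m_1=\ell/\epsilon$. For each $f$, $i$, cell $I$ and block, take the Taylor polynomial of $\hat f_i$ of degree $k-1$ at the center of $I$. Its uniform error on $I$ is at most
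$$\frac2{k!}\Big(\frac{2(k+1)s_i}{h}\cdot\frac h{32s_i}\Big)^k\le2\Big(\frac{e(k+1)}{16k}\Big)^k\le2^{1-k}.$$
Define $\psi_{f,i}$ on $I$ as a centerpoint of these polynomials over the blocks, and set it to zero off $I_i$.

Apply Lemma 2 with $s=k$ and $\Psi(\psi)=\int_I(\psi-f_i)^2\,dP_i$. There are at most $|\mathcal F|D$ triples $(f,i,I)$, so all the conclusions hold with probability at least $1-4^{-\ell}$. Sum them over $I$ and $i$, use Lemma 1, and use $|f_i|\le1$ off $I_i$. This gives
$$\sum_i\|\psi_{f,i}-f_i\|_{L^2(P_i)}^2\le8(k+1)\Big(\frac{6q}{m_1}+8d\,4^{-k}\Big)+3de^{-H}\lesssim q\epsilon. \tag{6}$$
The last inequality uses $q\epsilon\ge\epsilon^3\ge2^{-3\ell}$ and $d,\ell\le2^\ell$.

Put $A_f(z)=\sum_i\psi_{f,i}(z_i)$ and $B_f=f-A_f$. The first-order Hoeffding terms of $B_f$ are the centered versions of $f_i-\psi_{f,i}$. Its higher-order terms are those of $f$. Thus, for a fresh block of size $m\ge1/\epsilon$, Lemma 1 and (6) give
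$$\operatorname{Var}(\hat PB_f)\lesssim\frac{q\epsilon}m+\frac q{m^2}\lesssim\frac{q\epsilon}m. \tag{7}$$

**Step 3: an exact identity.** Apply Lemma 3 to the functions $A_f$. Since $A_f=\sum_ga_{fg}A_g$ and $A_g=g-B_g$,
$$Pf=\sum_ga_{fg}Pg\;+\;PB_f\;-\;\sum_ga_{fg}PB_g. \tag{8}$$
We estimate the three terms separately. In each case, Lemma 2 and a union bound give failure probability at most $4^{-\ell}$.

*First term.* Draw $g\sim\pi$, play its arm, and form $(a_{fg}/\pi_g)\,g(Z)$ for every $f$. This is computable from the reward. Its mean is the first term of (8), and its second moment is at most $qD$. Take the median of $O(d\ell)$ group means, each over $\lceil c_0D/\gamma^2\rceil$ plays. The errors are $O(\gamma\sqrt{q/c_0})$. The number of plays is $O(d^2\ell^3/\epsilon^2)$, and all are in $\mathcal A$.

*Second term.* Take the median of $\hat PB_f$ over $O(d\ell)$ blocks of size $c_0/\epsilon$. By (7), the errors are $O(\epsilon\sqrt{q/c_0})$, and $\epsilon\le\gamma$.

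*Third term.* At most $D^2$ functions $g$ occur, and $\log D\lesssim\ell$. It therefore suffices to take the median of $\hat PB_g$ over $O(\ell)$ blocks, and we give these blocks the larger size $c_0d\ell^2/\epsilon$. By (7) and Lemma 3, the error in the third term is at most
$$C\sqrt D\,\sqrt{\frac{q\epsilon^2}{c_0d\ell^2}}\lesssim\gamma\sqrt{q/c_0}.$$

The constants in these three error bounds do not depend on $c_0$. For large $c_0$, the errors therefore sum to at most $\gamma\sqrt q/8$. A block of size $m$ costs $dm$ probes, so the total number of probes is $O(d^2\ell^3/\epsilon)$. ∎

### C. Proof of Theorem 1

Since $J\le\ell$, Algorithm 1 calls Proposition 1 at most $O(\ell^2)$ times. This gives the sample counts.

**Accuracy at one scale.** We check by induction that $Pf\le q$ for every function present at level $q$, as long as the earlier calls succeed. This is clear for $q=1$. At level $q\ge\gamma^2$, the error is at most $\gamma\sqrt q/8\le q/8$. A function that stays thus has $Pf\le q/2$, as required. Consequently, all calls succeed with probability at least $1-C\ell^24^{-\ell}$, and we work on this event.

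A function that leaves at level $q$ has $Pf>q/4$. A function that never leaves has $Pf<\gamma^2$ and estimate zero. In both cases, the final estimate satisfies
$$|\hat p_f-Pf|\le\min\{Pf,\ \gamma\sqrt{Pf}\}. \tag{9}$$

**Accuracy of the tail function.** Fix $Y=\pm x^\top Z$. Write $S=S_Y$, $\hat S=\hat S_Y$ and $p_j(u)=\mathbb E\chi_j(Y-u)$. We claim that
$$\int_{\mathbb R}\big|\hat S^{1/2}-S^{1/2}\big|\,du\lesssim\ell^2\epsilon. \tag{10}$$
We use the following telescoping bound. If $F$ is nonincreasing and $a$ is a positive multiple of $\epsilon$, then
$$\epsilon\sum_{u\in\mathcal U}\big(F(u)-F(u+a)\big)\le a\,(\sup F-\inf F). \tag{11}$$

Since $\sum_{j\le J}\chi_j(t)=\sigma(t/\epsilon)$, we have
$$S(u+2\epsilon)\le\sum_jp_j(u)\le S(u).$$
At a grid point with $S(u)\le\epsilon^2$, (9) gives $\hat S(u)\le2\epsilon^2$, so the integrand of (10) is at most $\sqrt2\epsilon$ there. Let $\mathcal U'$ be the set of remaining grid points. On $\mathcal U'$, use $|\hat S^{1/2}-S^{1/2}|\le|\hat S-S|/\sqrt S$ and (9) to get
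$$\big|\hat S(u)^{1/2}-S(u)^{1/2}\big|\le\epsilon\sum_{j=0}^J\sqrt{\frac{2^jp_j(u)}{S(u)}}+2\Big(\sqrt{S(u)}-\sqrt{S(u+2\epsilon)}\Big). \tag{12}$$

For $j\ge1$, $h=2^{-j}$ and $u\in\mathcal U'$, the support of $\chi_j$ gives
$$\frac{p_j(u)}{S(u)}\le2\,\frac{S(u)-S(u+4h)}{S(u)+\epsilon^2}\le2\log\frac{S(u)+\epsilon^2}{S(u+4h)+\epsilon^2}.$$
Cauchy–Schwarz and (11) now yield
$$\epsilon\sum_{u\in\mathcal U'}\sqrt{\frac{2^jp_j(u)}{S(u)}}\le\sqrt{2H\cdot8\log(1+\epsilon^{-2})}\lesssim\ell.$$
For $j=0$, the same sum is at most $2H$, because $p_0\le S$.

Multiply (12) by $\epsilon$ and sum over $\mathcal U'$. The first term contributes $O(\ell^2\epsilon)$, and by (11) the second contributes at most $4\epsilon$. Replacing $\sqrt S$ by its values at the grid points costs at most $\epsilon$, again by (11). The region outside $[-H,H)$ contributes $O(e^{-H/2})=O(\epsilon)$. This proves (10).

**Accuracy of the value.** For almost every $u$, $S_{-Y}(-u)=1-S_Y(u)$. Applying (10) to $Y$ and $-Y$ gives
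$$\int_0^H|\hat\vartheta_Y-\vartheta(S_Y)|\,du\lesssim\ell^2\epsilon.$$
By (2) and (5),
$$\Big|\hat\nu_Y-\int_0^\infty w(S_Y)\,du\Big|\le\omega(\epsilon)\int_0^H\Big(1+\frac{|\hat\vartheta_Y-\vartheta(S_Y)|}\epsilon\Big)du+\frac2n\lesssim\ell^2\omega(\epsilon),$$
where we used $1/n\le\epsilon\le3\omega(\epsilon)$. Adding the bounds for the two signs completes the proof. ∎

## Appendix B. Proofs for regret minimization

### A. Proof of Theorem 2

By (5), each integral in (1) lies in $[0,H+1]$. Every round therefore has regret $O(\ell)$.

**Discretization.** Jensen's inequality gives $\mathbb E|x^\top Z|\le\log3$ on $\mathcal X$, and hence on $\operatorname{conv}(\mathcal X\cup-\mathcal X)$. So each $x\in\mathcal X$ has a neighbor $y\in\mathcal X_0$ with $\mathbb E|(x-y)^\top Z|\le2^{1-\ell}$. This expectation bounds the $L^1$ distance between their tail functions. By (A1), Hölder's inequality and (5),
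$$|\mu_x-\mu_y|\le2LH^{1-\alpha}2^{\alpha(1-\ell)}+4/n\lesssim\ell/n. \tag{13}$$

**Elimination.** If a phase $J\ge2$ starts, then $\Lambda4^{J-1}\le n$. Thus every phase has $2^{-J}\ge1/n$, and there are at most $\ell$ phases. The probability that Theorem 1 fails in any of them is $O(\ell^34^{-\ell})=O(1/n)$. Failure contributes $O(\ell)$ to the expected regret.

Assume that no phase fails. The best arm of $\mathcal X_0$ is then never eliminated. Each arm surviving phase $J$ is within $4C_1\ell^2\omega(2^{-J})$ of it. By (2) and (13),
$$\mu_*-\mu_x\lesssim\ell^2\omega(2^{-J})\qquad(x\in\mathcal A_J). \tag{14}$$
This also holds for $J=1$, since $\omega(1/2)\ge1/6$. Once only one arm remains, all later rounds together cost $O(\ell)$, by (13).

**Proof of (3).** Let $\epsilon_*=\sqrt{\Gamma/n}$, and let $t_J\le\min\{n,\Lambda4^J\}$ count the plays other than probes in phase $J$. By (14) and (2), their regret is at most
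$$C\ell^2\sum_Jt_J\,\omega(2^{-J})\le C\ell^2\omega(\epsilon_*)\Big(n+\frac1{\epsilon_*}\sum_J\min\{n2^{-J},\Lambda2^J\}\Big).$$
The last sum is at most $4\sqrt{n\Lambda}\lesssim n\epsilon_*\ell^{5/2}$. These plays therefore cost $O(\ell^{9/2}n\,\omega(\epsilon_*))$.

Phase 1 has at most $\min\{n,2\Lambda\}\le\sqrt{2n\Lambda}$ probes. A later phase $J$ has at most $\Lambda2^J\le2\sqrt{n\Lambda}$, and these bounds grow geometrically. The probes thus cost $O(\ell\sqrt{n\Lambda})=O(\ell^{7/2}n\epsilon_*)$ in total. Since $\epsilon_*\le3\omega(\epsilon_*)$, (3) follows.

**Proof of (4).** If $|\mathcal A_J|\ge2$, then $\mathcal A_J$ contains a suboptimal arm, and (14) gives $2^J\le(C\ell^2L_0/\Delta)^{1/\beta}$. The regret of this phase, including its probes, is at most
$$C\Lambda4^J\big(\ell^2\omega(2^{-J})+\ell2^{-J}\big)\lesssim\Lambda\ell^2L_0\,2^{(2-\beta)J}.$$
Summing this geometric series proves (4). ∎

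### B. Proof of Corollary 2

Take $\mathcal X_0=\mathcal X$. It suffices to obtain the conclusion of Theorem 1 without probes. If $K\le d^2$, Proposition 1 already uses none. So assume $\Gamma=d^2$.

Group the arms of $\mathcal A$ by their number of ones, and choose a representative from each group. There are at most $d+1\le\Gamma$ representatives, so Algorithm 1 gives (10) for them without probes. If $y$ represents $x$, then $x^\top Z$ has the law of $y^\top Z+\mathbb E(x-y)^\top Z$.

To estimate these shifts, apply Lemma 3 to the vectors in $\mathcal A$, with $D=d$. For $g\sim\pi$, the variable $(a_{xg}/\pi_g)\,g^\top Z$ has mean $\mathbb Ex^\top Z$ and second moment at most $6d$. Take medians of $O(d\ell)$ group means, each over $O(d/\epsilon^2)$ plays. Since $|\mathcal A|\le2^d$, Lemma 2 shows that all means are estimated within $\epsilon$ with probability at least $1-4^{-\ell}$.

Translate the representative's two tail estimates by the estimated shift, with the appropriate signs. A shift error of $2\epsilon$ changes $\sqrt S$ by at most $2\epsilon$ in $L^1$. Hence (10) holds for every arm in $\mathcal A$, and the last part of the proof of Theorem 1 applies. ∎

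## Appendix C. Proofs of the lower bounds

### A. Proof of Theorem 3

In this proof, constants may depend on $L$ and $\alpha$. Let $\epsilon=d/\sqrt n$, so that $\omega(\epsilon)\ge1/(3n)$.

**An interval on which the weight increases.** Define the nondecreasing functions
$$G_{+1}(\lambda)=w(1-e^{-\lambda}),\qquad G_{-1}(\lambda)=-w(e^{-\lambda}),\qquad0\le\lambda\le\log2.$$
Take a probability interval that attains $\omega(\epsilon)$, and cut it at $1/2$. For some sign $s$, one part gives an interval of $\lambda$ on which $G_s$ increases by at least $\omega(\epsilon)/2$. This interval has length at most $2\epsilon$ in the variable $\sqrt\lambda$, because $d\sqrt\lambda/d\sqrt p\le2$ for $p=1-e^{-\lambda}\le1/2$.

Discard the part below $(12Ln)^{-1/\alpha}$, which loses at most $1/(12n)\le\omega(\epsilon)/4$. Split the rest into $O(\log n)$ intervals, each with endpoint ratio at most $17/16$ and length at most $\epsilon/240$ in $\sqrt\lambda$. One of them, say $[\lambda,\lambda+\delta]$, satisfies
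$$\delta\le\frac\lambda{16},\qquad\delta\le\frac{\epsilon\sqrt\lambda}{80},\qquad\Delta_0:=G_s(\lambda+\delta)-G_s(\lambda)\ge\frac{c\,\omega(\epsilon)}{\log n}.$$

**The instances.** Let $b=\lfloor d/2\rfloor-1\ge d/5$. Group the first $2b$ coordinates into $b$ pairs. A *route* contains one coordinate from each pair and all the remaining two or three coordinates. Let $\mathcal X$ consist of the routes and $e_1,\dots,e_d$.

An instance $v\in\{1,2\}^b$ names a good coordinate in each pair. Each paired coordinate is $s$ times an independent Poisson variable, with the following means.

| | Good coordinate | Other coordinate |
|---|---|---|
| $s=+1$ | $(\lambda+\delta)/b$ | $(\lambda-7\delta)/b$ |
| $s=-1$ | $\lambda/b$ | $(\lambda+8\delta)/b$ |

All these means lie in $[\lambda/(2b),3\lambda/(2b)]$. The unpaired coordinates equal the constant
$$B=1+L\sum_{j\ge1}\mathbb P(\mathrm{Poisson}(2)\ge j)^\alpha.$$
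Assumption (A2) holds with a constant $M_0=M_0(L,\alpha)$. Scaling by $M/M_0$ handles general $M$.

If $a\ge0$ and $\Pi$ is Poisson with mean at most $2$, then (A1) gives $|\mu(a+s\Pi)-a|\le B-1$. So every route has value at least $B+1$, and every axis arm has value at most $B$. Axis arms therefore have gap at least $1\ge\Delta_0$.

A route has reward $a+s\Pi$ with $a=(d-2b)B$. Suppose that at least one eighth of its choices are wrong. Then its Poisson mean is at most $\lambda$ if $s=+1$, and at least $\lambda+\delta$ if $s=-1$. The best route dominates it stochastically, so both integrands in (1) favor the best route. The range $u\in[a,a+1)$ for $s=+1$, or $u\in[a-1,a)$ for $s=-1$, contributes at least $\Delta_0$ to the gap.

**Information.** Let $\mathbb P_v$ be the law of the history, and let $v^{(i)}$ be $v$ with its $i$th entry changed. We use
$$\mathrm{KL}(\mathrm{Poisson}(t)\,\|\,\mathrm{Poisson}(t'))\le(t-t')^2/t'.$$
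For a route, each change of one entry gives divergence at most $128\delta^2/(b^2\lambda)$. For an axis arm, at most one entry matters, and it gives divergence at most $128\delta^2/(b\lambda)$. By the chain rule,
$$\frac1b\sum_{i=1}^b\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v^{(i)}})\le\frac{128n\delta^2}{b^2\lambda}\le\frac{d^2}{50b^2}\le\frac12.$$
Pinsker's and Jensen's inequalities bound the corresponding average total variation distance by $1/2$.

Choose $v$ uniformly. Read the arm in any fixed round as a guess of $v$, assigning an arbitrary guess to axis arms. The expected fraction of wrong entries is at least $\frac12(1-\frac12)=\frac14$. Hence this fraction is at least $1/8$ with probability at least $1/8$. The average regret is therefore at least $n\Delta_0/8$. ∎

### B. Proof of Theorem 4

In this proof, constants may depend on $w$ and $d$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function. For a symmetric random variable $Y$ and $s>0$, a change of variables in (1) gives
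$$\mu(s+Y)=\int_{-s}^sw(S_Y(r))\,dr. \tag{15}$$

**The arms.** Put
$$\mu_0(s)=\int_{-s}^sw(\bar\Phi(r))\,dr,\qquad g(r)=w'(\bar\Phi(r))\varphi(r).$$
The function $w(p)+w(1-p)$ is not constant, so $g(s_0)\ne g(-s_0)$ for some $s_0>0$. Moreover, $\mu_0(s_0)>0$, since otherwise $w$ and $w'$ would vanish on $[\bar\Phi(s_0),\bar\Phi(-s_0)]$.

Let $v_0$ be a unit vector in the open cone $\mathcal C=\{y:0<y_1<\dots<y_d\}$. Set $\theta=s_0v_0$ and $s(y)=y^\top\theta$. Choose a closed spherical cap $\mathcal V\subset\mathcal C$ around $v_0$ on which
$$s(y)\ge s_0/2,\qquad\mu_0(s(y))\ge c_1,\qquad|g(s(y))-g(-s(y))|\ge c_1$$
for some $c_1>0$. The arms are $x(y)=y/\mu_0(s(y))$ for $y\in\mathcal V$. By (15), they all have value $1$ under standard Gaussian noise. In setting (b), add the arms $c_2e_i$, where $c_2>0$ is a small constant.

**The noise laws.** Choose $2n$ points $v\in\mathcal V$ at mutual distance at least $2\rho$, where $\rho=c\,n^{-1/(d-1)}$. The sets $U_v=\{x(y):y\in\mathcal V,\ \|y-v\|<\rho\}$ are disjoint. Let $T=3\sqrt{\log n}/\rho$. For each $v$, choose $T_v\in[T,T+4\pi/s_0]$ such that
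$$\cos(T_vs(v))=\operatorname{sign}\big(g(s(v))-g(-s(v))\big),$$
and put $\tau=T_vv$. Fix a small constant $\kappa\le1/(8d)$. Instance $v$ has the following noise.

- In (a), the coordinates are i.i.d. with density proportional to $\varphi(z)\big(1+2\kappa\sum_{j=1}^d\cos(\tau_jz)\big)$.
- In (b), the joint density is proportional to $\big(1+2\kappa^d\cos(\tau^\top z)\big)\prod_i\varphi(z_i)$.

Both laws are symmetric, and both densities are bounded by a constant times the Gaussian density. So (A2) holds with a fixed $M$. For small $c_2$, the axis arms in (b) have value at most $1/2$ in every instance.

In both settings, the joint density is proportional to $\prod_i\varphi(z_i)\sum_\xi b_\xi\cos(\xi^\top z)$. Here $\xi$ ranges over $\{0,\pm\tau_1,\dots,\pm\tau_d\}^d$, the coefficients lie in $[0,1]$, $b_0=1$, and $b_{\pm\tau}=\kappa^d$. For a unit vector $y$, integrating over $y^\perp$ shows that the density of $y^\top N$ is proportional to
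$$\varphi(r)\sum_\xi b_\xi\cos(r\,\xi^\top y)\,e^{-\operatorname{dist}(\xi,\mathbb Ry)^2/2}. \tag{16}$$
Every nonzero $\xi$ has norm at least $cT$, so the normalizing constant is $1+O(n^{-2})$.

**Arms outside $U_v$ look Gaussian.** The only frequencies $\xi$ in $\mathcal C\cup-\mathcal C$ are $\pm\tau$. Since $\mathcal V$ is a compact subset of $\mathcal C$, every other nonzero $\xi$ has $\operatorname{dist}(\xi,\mathbb Ry)\ge cT$ for all $y\in\mathcal V$. If also $\|y-v\|\ge\rho$, then
$$\operatorname{dist}(\tau,\mathbb Ry)^2\ge T^2\rho^2/2\ge4\log n.$$
In setting (b), we also have $\operatorname{dist}(\tau,\mathbb Re_i)\ge cT$.

By (16), every arm outside $U_v$ has a reward density within a factor $1+O(n^{-2})$ of its density under Gaussian noise. By (15) and the smoothness of $w$ on $(0,1)$, every such arm $x(y)$ has value $1+O(n^{-2})$.

**The arm $x(v)$ is better.** Put $a=2\kappa^d$ and $s=s(v)$. By (16), the tail function of $v^\top N$ is $\bar\Phi+aE+O(n^{-2})$, where integration by parts gives
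$$E(r)=\int_r^\infty\varphi(t)\cos(T_vt)\,dt=-\frac{\varphi(r)\sin(T_vr)}{T_v}-\frac{\varphi'(r)\cos(T_vr)}{T_v^2}+O(T^{-3}).$$
One more integration by parts and the Riemann–Lebesgue lemma give, uniformly in $v$,
$$\int_{-s}^sw'(\bar\Phi(r))E(r)\,dr=\frac{\cos(T_vs)\,(g(s)-g(-s))+o(1)}{T_v^2}\ge\frac{c_1-o(1)}{T_v^2}.$$
Apply Taylor's formula in (15), and note that $n^{-2}=o(T^{-2})$. We obtain
$$\mu(s+v^\top N)\ge\mu_0(s)+\frac{ac_1-Ca^2-o(1)}{T_v^2},$$
where $C$ does not depend on $\kappa$. Fix $\kappa$ so that $Ca\le c_1/2$. For large $n$, every arm outside $U_v$ then has gap at least $cT^{-2}$.

**The learner can miss $U_v$.** Run any algorithm under standard Gaussian noise. In $n$ rounds it visits at most $n$ of the $2n$ disjoint sets $U_v$. So some $U_v$ is avoided with probability at least $1/2$. On this event, the likelihood ratio of instance $v$ to the Gaussian instance is at least $(1-O(n^{-2}))^n\ge1/2$.

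Under instance $v$, the algorithm therefore avoids $U_v$ with probability at least $1/4$. Its expected regret is at least
$$\frac{cn}{4T^2}\ge c'\,\frac{n^{1-2/(d-1)}}{\log n}.\qquad∎$$
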